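# In-Context Generalization of Fixed-Depth Transformers with Sharp Attention: A Switching Lemma for Softmax

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability guarantees for in-context learning (ICL) rely on attention being spread over the whole prompt. Their constants are exponential in the scale $B$ of the attention scores. They become empty when $B$ is of order $\log N$, which is exactly when a head can retrieve one of $N$ demonstrations. We replace this exponential by a polynomial. Our tool is a switching lemma for softmax, which extends Håstad's lemma from Boolean formulas to real-valued attention.

Consider an $L$-layer Transformer of any width on $n$ tokens, with bounded states, a fixed number of heads, Lipschitz feed-forward maps and a bounded Lipschitz loss. Put $K=C^L(B+\log n)^{L-1}$. For independent demonstrations, resampling a random one changes the loss by at most $K/N$ on average. For demonstrations with any joint law at relative entropy $D$ from a product law, the leave-one-out generalization gap has root mean square at most $\log n\sqrt{K(1+D)/N}$. Guarantees follow for prompts subsampled from an arbitrary corpus and for mixing hidden Markov prompts. For $B\ge\log 2N$, both bounds are optimal up to the factor $C^L$ and, in the second, the factor $\log n$.

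## Introduction

A frozen Transformer can learn a task from the demonstrations in its prompt. The usual explanation of why it then generalizes is stability: attention averages over many demonstrations, so none of them matters much. Shen, Wang, and Xiang (2026) pursue this explanation for non-i.i.d. prompts. They assume bounded attention scores and a softmax denominator that grows linearly in $N$, and deduce stability of order $1/N$.

Arguments of this kind exclude retrieval. Induction heads, a principal mechanism of ICL, find a matching demonstration and copy from it (Olsson et al. 2022). Scores of size $\log N+O(1)$ suffice for this. At that scale one demonstration can decide the output, and the loss on the prompt's own examples can be small even for random labels. So uniform stability fails, and the training loss carries no guarantee.

We ask whether deep Transformers with sharp attention are still stable on typical prompts, and whether their leave-one-out loss still predicts their risk. The Lipschitz constant of a Transformer is polynomial in $B$, but this does not answer the question. Replacing a demonstration moves some inputs by a constant amount, and it can multiply an attention weight by $e^{\Omega(B)}$.

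Our answer again comes from the softmax denominator. Instead of assuming that it is well behaved, we prove that it becomes so once most demonstrations are fixed at random and a few more are inspected. Our results, all under Assumption 1, are the following.

- **A switching lemma for softmax** (Theorem 3). It has no dependence on the number of tokens attended to, and it contains Håstad's lemma up to the constant.
- **Average stability polynomial in the scores** (Theorem 5). For independent demonstrations it is at most $C^L(B+\log n)^{L-1}/N$, for any width, attention mask and positional encoding.
- **Generalization for non-i.i.d. prompts** (Theorem 7 and Corollary 8). The leave-one-out gap is sub-Gaussian under product laws. This gives bounds for dependent or curated prompts in terms of relative entropy, for subsamples of arbitrary corpora, and for hidden Markov prompts.
- **Matching lower bounds** for $B\ge\log 2N$ (Theorem 9). As a by-product, at fixed depth $L\ge2$ and polynomial prompt length, the score scale needed to compute parity with constant margin is $\Theta(N^{1/(L-1)})$ (Corollary 10).

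## Related Work

Hahn (2020) showed that one token has influence $O(1/n)$ on a fixed soft-attention Transformer, and Hahn and Rofin (2024) extended the analysis to layer normalization. Li et al. (2023) proved a similar stability bound and applied it to ICL. Shen, Wang, and Xiang (2026) work with a random-feature dual model. All these bounds are exponential in the size of the scores. Polynomial dependence is known for perturbations measured in norm (Edelman et al. 2022; Emadi 2026). Such estimates do not bound the summed effect of replacing demonstrations one at a time.

The optimal generalization bound for uniformly stable algorithms on independent data is now known (Nguyen-Cung and Nguyen 2026; Dewasurendra 2026). Dependent data are treated by Mohri and Rostamizadeh (2010) and Kuznetsov and Mohri (2018). These stability results do not apply to sharp attention. Average stability gives second-moment bounds for the leave-one-out estimate (Rogers and Wagner 1978; Devroye and Wagner 1979), and we reuse that argument. It does not by itself give the exponential tails needed for a change of measure. We also use the paired sample of Steinke and Zakynthinou (2020), the change of measure of Xu and Raginsky (2017), and the block deletion of Burman, Chow, and Nolan (1994).

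Our method comes from circuit complexity. The switching lemma (Håstad 1986) bounds the average sensitivity of shallow circuits (Linial, Mansour, and Nisan 1993; Boppana 1997). Restrictions and circuit simulations also apply to unique hard attention (Hahn 2020; Hao, Angluin, and Frank 2022), where each head reads a single position. Our proof is a weighted, randomized form of Razborov's (1995) encoding argument. It uses the common decision trees of Impagliazzo, Matthews, and Paturi (2012) and Håstad (2014). Lemma 6 builds on the random-order argument of Paturi, Pudlák, and Zane (1999), and is related to the prediction bound of Meir and Wigderson (2019).

## Preliminaries

### In-Context Learning Setting

A prompt has $n\ge3$ token positions. Among them, $N$ disjoint nonempty groups are *slots*. Slot $j$ holds an example $z_j$ or is masked, which we write $z_j=\bot$. Let $S=(z_1,\dots,z_N)$.

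The input state of a position in slot $j$ is any function of the position and $z_j$. The input state of any other position is any function of the position and the query example $z$. All spaces are standard Borel and all maps are measurable.

In each of $L$ layers, each of $H$ heads computes at position $a$ the *attention unit*

$$
u_a=\frac{\sum_b \pi_{ab}\,\iota_b\,e^{\psi_{ab}(h_a,h_b)}\,h_b}{\sum_b \pi_{ab}\,\iota_b\,e^{\psi_{ab}(h_a,h_b)}}. \tag{1}
$$

The state $h_a$ is then replaced by $F(h_a,u_a^1,\dots,u_a^H)$.

Here $\iota_b=0$ if $b$ lies in a masked slot, and $\iota_b=1$ otherwise. Masking does not renumber positions. The arbitrary weights $\pi_{ab}\ge0$ encode causal masks, windows and positional biases, and we require that no denominator vanish. The map $F$ includes the value matrices, skip connection, normalization and feed-forward network. Both $\pi$ and $\psi$ may vary with the layer and head, and $F$ may vary with the layer.

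**Assumption 1 (Boundedness and Lipschitz Conditions).** *There are $B,M\ge1$ such that:*

1. *All states lie in the unit ball of a Euclidean space.*
2. *On this ball, each score $\psi_{ab}$ is $B$-Lipschitz in each argument, and each $F$ is $M$-Lipschitz in each argument.*
3. *The loss is $\ell(S;z)=\phi_z(h)$, where $h$ is the final state of the last position and $\phi_z$ is $M$-Lipschitz with values in $[0,1]$. We set $\ell(S;\bot)=0$.*

Dot-product scores $\langle h,W_{ab}h'\rangle$ with $\|W_{ab}\|\le B$ qualify, including those with rotary encodings. Throughout,

$$
K=C^L(B+\log n)^{L-1},
$$

where $C$ is a sufficiently large constant depending only on $H$ and $M$, and polynomially on both.

### Stability and the Generalization Gap

Let $\mu=\mu_1\otimes\dots\otimes\mu_N$ be a product law on slot contents.

**Definition 1 (Total Sensitivity).** *Let $S=(Z_j)$ and $(Z'_j)$ be independent draws from $\mu$. Let $S^{(j)}$ be $S$ with $Z_j$ replaced by $Z'_j$. For a query $z$, set*

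$$
\Sigma_z=\sum_{j=1}^N|\ell(S;z)-\ell(S^{(j)};z)|.
$$

The average replace-one stability is $\mathbb E\Sigma_z/N$.

**Definition 2 (Leave-One-Out Gap).** *Let $S^{-i}$ be $S$ with slot $i$ masked, and let $R_Q(S)=\mathbb E_{z\sim Q}\,\ell(S;z)$. Set*

$$
\Gamma=\frac1N\sum_{i=1}^N\big[\ell(S^{-i};Z_i)-R_{\mu_i}(S^{-i})\big].
$$

Suppose every $\mu_i$ is the query law $Q$. Then $\Gamma$ compares the observed leave-one-out loss with the query risk of the given prompt after one random slot is masked.

### Subcubes and Decision Trees

We will reduce to two possible contents per slot, selected by $x\in\{\pm1\}^N$. Write $x^j$ for $x$ with coordinate $j$ flipped.

A *subcube* $\rho$ fixes some coordinates and leaves a set $U(\rho)$ free. A *$p$-random subcube* leaves each coordinate free independently with probability $p$, and gives the others uniform signs. A decision tree on $\rho$ queries free coordinates, and its leaves partition $\rho$ into subcubes.

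The *influence* of $j\in U(\rho)$ on a function $h$ is $\max_{x\in\rho}\|h(x)-h(x^j)\|$. The *total influence* on $\rho$ is the sum over $j\in U(\rho)$.

**Definition 3 (Simple Functions).** *A function is $(t,\gamma)$-simple on $\rho$ if there is a decision tree on $\rho$ of depth at most $t$, on each leaf of which the function has total influence at most $\gamma$. It is $\tau$-simple if this holds with $t+\gamma\le\tau$.*

Such a function retrieves a few demonstrations and is uniformly stable in the rest.

## From Random Restrictions to Stability

### Analysis of the Softmax Denominator

**Definition 4 (Soft Formula).** *A soft formula of width $k$ is a finite family of functions $E_r\ge0$ on a cube, with everywhere positive sum, together with vectors $w_r$ that have entries in $[0,1]$ and satisfy*

$$
E_r(x^j)\ge(1-w_{rj})E_r(x)\quad\text{for all }x,j,\qquad \sum_jw_{rj}\le k.
$$

*For a subcube $\rho$, put $\bar E_r(\rho)=\max_{x\in\rho}E_r(x)$ and $\bar a_r(\rho)=\bar E_r(\rho)/\sum_{r'}\bar E_{r'}(\rho)$. The formula is **settled** on $\rho$ if*

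$$
\sum_r\bar a_r(\rho)\sum_{j\in U(\rho)}w_{rj}\le\frac12. \tag{2}
$$

On a settled subcube, the denominator $\sum_rE_r$ is always at least half of $\sum_r\bar E_r$. No hidden term can take over the attention.

**Lemma 1 (Settled Attention Is Stable).** *Let $u=\sum_rE_rv_r/\sum_rE_r$, where $\|v_r(x)\|\le1$ and $\|v_r(x)-v_r(x^j)\|\le2w_{rj}$. On any settled subcube, $u$ has total influence at most $4$.*

**Lemma 2 (Attention Is a Soft Formula).** *Under Assumption 1, suppose that all states entering a layer are $(t,\gamma)$-simple on $\rho$. Then on $\rho$ each unit (1) has the form in Lemma 1, with width $2t+1+2B\gamma$.*

The score scale enters the width linearly.

### A Switching Lemma for Softmax

For a soft formula $\Phi$, let $d_\Phi(\rho)$ be the least depth of a tree on $\rho$ whose leaves are all settled. Single points are settled, so this depth is finite.

**Theorem 3 (Switching Lemma).** *Let $s\ge1$ be an integer, and take a family of at most $2^s$ soft formulas of width $k\ge1$. Let $d(\rho)$ be the least depth of a tree on $\rho$ such that $d_\Phi(\lambda)<s$ for every leaf $\lambda$ and every $\Phi$ in the family. For a $p$-random subcube $\rho$ and every integer $t\ge1$,*

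$$
\Pr[d(\rho)\ge t]\le(160\,pk)^t.
$$

For one formula and $s=1$, this bounds $d_\Phi$ itself. To recover Håstad's lemma, let $E_r$ be twice the indicator of the $r$-th term of a DNF, let $w_r$ indicate its variables, and add the constant function $1$ with $w=0$. The DNF is constant on every settled subcube.

## Analysis of Multi-Layer Transformers

### Stability of Multi-Layer Transformers

A *run* fixes a query and two contents $z_j^+,z_j^-$ for each slot. Its states and its loss are then functions of $x\in\{\pm1\}^N$.

**Theorem 4 (Structure Under Random Restrictions).** *Under Assumption 1, consider $m\le n$ runs. There are $p$ and $\tau$ with*

$$
1/p\le C_0^L(B+\log n)^{L-1},\qquad 1\le\tau\le C_0\log 2m,
$$

*where $C_0$ is polynomial in $H$ and $M$, for which the following holds. Let $\Delta(\rho)$ be the least depth of a tree on $\rho$, on each leaf of which all $m$ losses are $\tau$-simple. For a $p$-random subcube and every integer $t\ge1$,*

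$$
\Pr[\Delta(\rho)>2^Lt]\le2^{-t}.
$$

**Theorem 5 (Average Stability).** *Under Assumption 1, for every product law $\mu$, every query $z$ and every $q\ge1$,*

$$
(\mathbb E\,\Sigma_z^q)^{1/q}\le Kq.
$$

*In particular, the average replace-one stability is at most $K/N$.*

Randomness of the prompt is necessary here. With $B=O(\log N)$, one head can detect whether any slot holds a marked example. At a prompt with no marked example, every slot then has constant influence.

### Generalization Bound for Multi-Layer Transformers

To handle dependent prompts, we need a sub-Gaussian bound that holds for deviations of every size. The next lemma supplies it for simple functions.

**Lemma 6 (Concentration for Simple Functions).** *Let $f_1,\dots,f_m:\{\pm1\}^m\to[0,1]$ be $\tau$-simple, with $\tau\ge1$, and suppose that $f_i$ does not depend on $x_i$. For uniform $x$ and $q\ge1$,*

$$
\Big\|\sum_ix_if_i(x)\Big\|_q\le c\sqrt{\tau mq\log 2m},
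$$

*where $c$ is an absolute constant.*

**Theorem 7 (Generalization Bound).** *Let Assumption 1 hold, and let $\mu$ be any product law.*

*(a) If $S\sim\mu$, then*

$$
\mathbb E\,\Gamma^2\le\frac KN,\qquad \mathbb E\exp\Big(\frac{N\Gamma^2}{K\log^2n}\Big)\le2.
$$

*(b) If $S$ has any joint law $P$ with $\mathrm{KL}(P\|\mu)\le D$, then*

$$
\mathbb E\,\Gamma^2\le\frac{K(1+D)\log^2n}{N}.
$$

*(c) If $S\sim P$ and $dP/d\mu\le e^D$, then with probability at least $1-\delta$,*

$$
|\Gamma|\le\log n\,\sqrt{\frac{K\,(D+\log(2/\delta))}{N}}.
$$

For $\mu=Q^{\otimes N}$ and marginals $P_i$, the divergence in (b) splits into two parts:

$$
\mathrm{KL}(P\|Q^{\otimes N})=\underbrace{\mathrm{KL}(P\,\|\,P_1\otimes\dots\otimes P_N)}_{\text{dependence}}+\underbrace{\sum_i\mathrm{KL}(P_i\|Q)}_{\text{misalignment with the query}}.
$$

For fixed depth, $B=\operatorname{polylog}N$ and $n=\operatorname{poly}(N)$, the gap vanishes even for divergences as large as $N/\operatorname{polylog}N$. Choosing the best of $T$ random prompts by any criterion costs $D=\log T$ in (c). A latent task shared by the demonstrations and the query is handled by conditioning on it.

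The first part of the next corollary bounds the risk of the exact prompt used. The other two parts allow data that are far from every product law.

**Corollary 8.** *Let Assumption 1 hold.*

*(a) **Query risk.** Draw the demonstrations from any joint law $P_0$. Form $S$ by masking each slot independently with probability $1/2$, and let $A$ be the set of unmasked slots. For every query law $Q$,*

$$
\mathbb E\Big(R_Q(S)-\frac2N\sum_{i\in A}\ell(S^{-i};Z_i)\Big)^2\le\frac{K\log^2n}{N}\big(1+\mathrm{KL}(P_0\|Q^{\otimes N})\big).
$$

*(b) **Arbitrary corpus.** Fix any examples $z_1,\dots,z_N$. Let $S$ show those in a random set $A$ of entropy at least $N\log2-D$, and mask the rest. Then*

$$
\mathbb E\Big(\frac2N\sum_{i\notin A}\ell(S;z_i)-\frac2N\sum_{i\in A}\ell(S^{-i};z_i)\Big)^2\le\frac{K(1+D)\log^2n}{N}.
$$

*(c) **Hidden Markov prompts.** Let $(Y_i)_{i\in\mathbb Z}$ be a stationary Markov chain, and let $Z_i=\varphi(Y_i)$ have law $Q$. Let $b(g)$ be the total variation distance between the law of $(Y_0,Y_g)$ and the product of its marginals. Let $S^{-i,g}$ mask every slot $j$ with $|j-i|<g$. For every integer $g\ge1$,*

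$$
\mathbb E\Big|\frac1N\sum_i\big[\ell(S^{-i,g};Z_i)-R_Q(S^{-i,g})\big]\Big|\le\sqrt{\frac{2gK}{N}}+3b(g).
$$

## Optimality of the Bounds

**Theorem 9 (Lower Bounds).** *Let $N\ge4$, $L\ge1$ and $B\ge\log2N$, and put $k=\min\{N,\lfloor(B/2)^{L-1}\rfloor\}$. There are a product law $\mu$ and a causal dot-product Transformer satisfying Assumption 1 with $H=1$, $M=2$ and $n=N+3$, such that:*

1. *$\mathbb E\Sigma_z\ge k/32$ for some query $z$.*
2. *For every $D\ge0$, some law $P$ with $\mathrm{KL}(P\|\mu)\le D$ has $\mathbb E\Gamma^2\ge c\min\{1,k(1+D)/N\}$, where $c>0$ is absolute.*

So the exponent $L-1$, the rate $N^{-1/2}$ and the factor $\sqrt{1+D}$ are all necessary.

**Corollary 10 (Parity).** *Fix $L\ge2$, $H\ge1$ and $M\ge2$. Let each slot hold one bit, and let $n\le\operatorname{poly}(N)$. Suppose that a Transformer satisfies Assumption 1, and that its output $\ell(S;z)$ separates even strings from odd strings by a constant margin. Then $B=\Omega(N^{1/(L-1)})$. Conversely, $B=O(N^{1/(L-1)})$ suffices for margin $1/16$.*

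Sensitivity bounds that are exponential in the scores give only $B=\Omega(\log N)$.

## Conclusion

Fixed-depth Lipschitz Transformers remain stable on independent random prompts when their attention is sharp enough to retrieve. Their leave-one-out loss is reliable under the forms of dependence treated above, at a cost polynomial in the scores and of optimal degree.

The results have limits. The bounds are exponential in depth, which Theorem 9 shows is unavoidable under Assumption 1, and they are not numerical certificates for large language models. They concern leave-one-out loss, because retrieval makes the training loss uninformative. Dependence must be limited in relative entropy, mixing, or offset by random subsampling. We have not determined whether the factor $\log^2n$ in Theorem 7(b) is needed, or what the sharp bounds are for $B<\log 2N$.

## Appendix A: Proofs for a Single Layer

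### A.1 Proof of Lemma 1

Write $V(x)=\sum_rE_r(x)$ and $\bar V=\sum_r\bar E_r(\rho)$. Any $x\in\rho$ is reached from a maximizer of $E_r$ by flipping free coordinates. Hence

$$
E_r(x)\ge\bar E_r\prod_{j\in U(\rho)}(1-w_{rj})\ge\bar E_r\Big(1-\sum_{j\in U(\rho)}w_{rj}\Big).
$$

Summing over $r$ and using (2) gives $V\ge\bar V/2$ on $\rho$.

Let $y=x^j$ with $j$ free. Since $\sum_rE_r(x)(v_r(x)-u(x))=0$,

$$
V(y)\big(u(y)-u(x)\big)=\sum_rE_r(y)\big(v_r(y)-v_r(x)\big)+\sum_r\big(E_r(y)-E_r(x)\big)\big(v_r(x)-u(x)\big).
$$

Definition 4, applied at both $x$ and $y$, gives $|E_r(y)-E_r(x)|\le w_{rj}\bar E_r$. So the right side has norm at most $4\sum_rw_{rj}\bar E_r$. The influence of $j$ is therefore at most $8\sum_r\bar a_rw_{rj}$. By (2), these bounds sum to at most $4$. ∎

### A.2 Proof of Lemma 2

Fix $a$. For each position $b$, run the tree of $h_a$, then the tree of $h_b$, and then query the coordinate of the slot containing $b$, if there is one. Skip coordinates that are already fixed.

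A leaf $\lambda$ of this tree fixes a set $T$ of at most $2t+1$ coordinates, and $\iota_b$ is constant on $\lambda$. Let $\alpha_j$ and $\alpha'_j$ be the influences of $j$ on $h_a$ and $h_b$ within $\lambda$. Each of the two sequences sums to at most $\gamma$.

Let $x^\lambda$ be $x$ with the coordinates in $T$ overwritten by their values in $\lambda$. For $r=(b,\lambda)$, define

$$
E_r(x)=\mathbf 1\{x\in\lambda\}\,\pi_{ab}\,\iota_b\,e^{\psi_{ab}(h_a(x),h_b(x))},\qquad v_r(x)=h_b(x^\lambda).
$$

Put $w_{rj}=1$ for $j\in T$, and $w_{rj}=\min\{1,B(\alpha_j+\alpha'_j)\}$ otherwise. For each $b$ the leaves partition $\rho$, so these terms represent (1). The width is at most $2t+1+2B\gamma$.

The inequality of Definition 4 is trivial if $x\notin\lambda$ or $w_{rj}=1$. Otherwise both $x$ and $x^j$ lie in $\lambda$, the score changes by at most $w_{rj}$, and $e^{-w}\ge1-w$.

Finally, flipping $j\in T$ leaves $v_r$ unchanged. Flipping $j\notin T$ changes it by at most $\min\{2,\alpha'_j\}\le2w_{rj}$. ∎

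### A.3 Proof of Theorem 3

We may assume $160pk\le1$. Both $d$ and $d_\Phi$ have the following property: for any set $J$ of free coordinates, some assignment to $J$ lowers the value by at most $|J|$. Otherwise, querying $J$ first would give a shallower tree. All ties below are broken by a fixed rule.

**Step 1: a randomized procedure.** Suppose $d(\rho)\ge t$. Starting from $\rho$, we fix coordinates in *rounds*. We stop at the end of the first round by which at least $t$ coordinates have been fixed.

A round begins at a subcube with $d\ge t-c\ge1$, where $c$ counts the coordinates fixed so far. Some formula $\Phi$ therefore has $d_\Phi\ge s$ there, and we use it for the whole round.

The round consists of *steps*, and lasts until it has fixed at least $s$ coordinates. In a step at the current subcube $\eta$, draw a term $r$ of $\Phi$ and a nonempty set $J\subseteq U(\eta)$ with probability proportional to

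$$
\bar a_r(\eta)\,|J|\prod_{j\in J}w_{rj}\prod_{j\in U(\eta)\setminus J}(1-w_{rj}). \tag{3}
$$

Then fix $J$ to the values $b$ that maximize $d_\Phi$.

Before each step, the round has fixed fewer than $s$ coordinates. So $d_\Phi(\eta)\ge1$, and $\Phi$ is not settled on $\eta$. The weights (3) sum to the left side of (2), which therefore exceeds $1/2$. Each draw thus has probability at most twice its weight.

At the end of the round, overwrite all coordinates fixed during it by the values $b'$ that maximize $d$. This restores $d\ge t-c$.

The *record* lists $(\Phi_i,r_i,J_i,b_i,b'_i)$ for the steps $i=1,\dots,q$, where $b'_i$ is the part of $b'$ on $J_i$. The sets $J_i$ are disjoint, and their sizes determine where the rounds end. Put $T=\sum_i|J_i|\ge t$. The number $\nu$ of rounds satisfies $s\nu\le T$.

**Step 2: the encoding.** Let $\eta_i$ be the subcube just before step $i$. Let $y_i$ maximize $E_{r_i}$ on $\eta_i$, and let $\sigma_i$ be its values on $J_i$. Define

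- $\rho^*$ as $\rho$ with every $J_i$ fixed to $\sigma_i$;
- $\eta_i^*$ as $\eta_i$ with $J_{i'}$ fixed to $\sigma_{i'}$ for every $i'\ge i$.

We use three facts.

First, $\rho^*$ and the record determine $\rho$, by freeing the sets $J_i$. Moreover,

$$
\Pr(\rho)=\Big(\frac{2p}{1-p}\Big)^T\Pr(\rho^*)\le(4p)^T\Pr(\rho^*).
$$

Second, $\eta_i^*$ is determined by $\rho^*$ and the first $i-1$ entries of the record. For each $i'<i$, overwrite $J_{i'}$ by $b'_{i'}$ if its round has ended, and by $b_{i'}$ otherwise.

Third, $y_i$ can be moved into $\eta_i^*$ by flipping only coordinates in $U(\eta_i)\setminus J_i$. Therefore

$$
\bar E_{r_i}(\eta_i^*)\ge\bar E_{r_i}(\eta_i)\prod_{j\in U(\eta_i)\setminus J_i}(1-w_{r_ij}).
$$

Also $\sum_r\bar E_r(\eta_i^*)\le\sum_r\bar E_r(\eta_i)$, because $\eta_i^*\subseteq\eta_i$. Comparing with (3), the probability of the $i$-th draw is at most

$$
2\,\bar a_{r_i}(\eta_i^*)\,|J_i|\prod_{j\in J_i}w_{r_ij}.
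$$

**Step 3: summation.** Put $\zeta=1/(20k)$. Since $s\nu\le T$ and $T\ge t$,

$$
(4p)^T\le2^{-s\nu}(8p)^T\le(160pk)^t\,2^{-s\nu}\zeta^T.
$$

For each $\rho$ with $d(\rho)\ge t$, the probabilities of its records sum to one. The first and third facts now give

$$
\Pr[d(\rho)\ge t]\le(160pk)^t\sum_{\rho^*}\Pr(\rho^*)\sum_{q\ge1}\ \sum_{\text{records of length }q}\ \prod_{i=1}^qW_i,
$$

where

$$
W_i=2^{-s\mathbf 1\{\text{step }i\text{ begins a round}\}}\cdot2\,\bar a_{r_i}(\eta_i^*)\,|J_i|\prod_{j\in J_i}\zeta w_{r_ij}.
$$

Fix $\rho^*$ and the first $i-1$ entries. By the second fact, this fixes $\eta_i^*$. Now sum $W_i$ over the $i$-th entry.

A formula is chosen only when a round begins, and the factor $2^{-s}$ pays for that choice. The pair $(b_i,b'_i)$ has $4^{|J_i|}$ values. The numbers $\bar a_r(\eta_i^*)$ sum to one over $r$. For each $r$,

$$
2\sum_J|J|\prod_{j\in J}4\zeta w_{rj}=2\sum_j4\zeta w_{rj}\prod_{j'\ne j}(1+4\zeta w_{rj'})\le8\zeta k\,e^{4\zeta k}=\tfrac25e^{1/5}<\tfrac12.
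$$

Summing from the last entry to the first, records of length $q$ contribute at most $2^{-q}$. Since $\sum_{q\ge1}2^{-q}=1$, the theorem follows. ∎

## Appendix B: Proofs for Multi-Layer Transformers

Below, $\lesssim$ hides factors polynomial in $H$ and $M$. With $p$ from Theorem 4, write $\Lambda=4^L/p$. We choose $C$ so that $K$ exceeds each of the finitely many multiples of $\Lambda$ that arise.

We use two standard facts. If $\|X\|_q\le aq$ for all $q\ge1$, then $\mathbb Ee^{|X|/(ca)}\le2$. If $\|X\|_q\le a\sqrt q$ for all $q\ge1$, then $\mathbb Ee^{X^2/(ca^2)}\le2$. In both, $c$ is absolute.

### B.1 Proof of Theorem 4

Regard the argument $h_a$ of $F$ as one more attention unit, which attends only to $a$ and ignores masking. Lemma 2 applies to it as well. Across all runs, a layer has at most $n^2(H+1)$ units. Put

$$
s=\lceil\log_2(n^2(H+1))\rceil,\quad t_0=(H+1)s,\quad\gamma_0=4M(H+1),\quad k=2t_0+1+2B\gamma_0.
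$$

Input states are $(1,0)$-simple, so the first layer has width $3$. A layer whose incoming states are $(t_0,\gamma_0)$-simple has width $k$.

Conversely, suppose that all $H+1$ units at a position have $d_\Phi<s$ on a subcube. Run their trees one after another. By Lemma 1 and the Lipschitz condition on $F$, the outgoing state is $(t_0,\gamma_0)$-simple on that subcube.

Let $p_1=1/1920$, let $p_l=1/(640k)$ for $l\ge2$, and let $p=\prod_{l=1}^Lp_l$. At each layer, the bound in Theorem 3 is then a power of $1/4$. Let $\rho_0$ be the whole cube, and let $\rho_l$ be a $p_l$-random subcube of $\rho_{l-1}$. Then $\rho_L$ is $p$-random.

Suppose that we have a tree on $\rho_{l-1}$ of depth at most $(2^{l-1}-1)t$, on whose leaves all states entering layer $l$ are simple with the parameters above. For $l=1$ the trivial tree works.

For each leaf $\lambda$, the next restriction acts on $U(\lambda)$ and produces a $p_l$-random subcube $\lambda'$ of $\lambda$. Apply Theorem 3 to the formulas of layer $l$ on $\lambda$. The probability that some leaf has $d(\lambda')\ge2^{l-1}t$ is at most

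$$
2^{(2^{l-1}-1)t}\,4^{-2^{l-1}t}\le2^{-t}\,2^{-2^{l-1}}.
$$

If no leaf does, restrict the tree to $\rho_l$. Each surviving leaf $\lambda\cap\rho_l$ equals $\lambda'$, and we attach to it a tree attaining $d(\lambda')$. The new tree has depth at most $(2^l-1)t$ and continues the induction. The failure probabilities sum to less than $2^{-t}$.

In the last layer, only the $m(H+1)$ units at the final position matter. There we use $s'=\lceil\log_2(m(H+1))\rceil$ in place of $s$. Each loss is then $((H+1)s',M\gamma_0)$-simple on every leaf, which gives the stated $\tau$. ∎

### B.2 Proof of Theorem 5

Draw $Z_j^+$ and $Z_j^-$ independently from $\mu_j$, and draw $x$ uniformly. Realize $Z_j=Z_j^{x_j}$ and $Z'_j=Z_j^{-x_j}$. Conditionally on the pairs, the loss is a single run $f$, and $\Sigma_z=\sum_j|f(x)-f(x^j)|$.

Let $U$ contain each coordinate with probability $p$, independently of everything else. Let $\rho$ be the subcube through $x$ with free set $U$. It is $p$-random, and

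$$
\Sigma_z=\frac1p\,\mathbb E_U\sum_{j\in U}|f(x)-f(x^j)|.
$$

Apply Theorem 4 with $m=1$. Coordinates queried along the path of $x$ in the common tree contribute at most $\Delta(\rho)$ to the inner sum. Since $f$ is $\tau$-simple on the leaf reached, the other coordinates contribute at most $\tau\lesssim1$.

Theorem 4 gives $\|\Delta\|_q\lesssim2^Lq$. Jensen's inequality then yields $\|\Sigma_z\|_q\lesssim2^Lq/p\le\Lambda q$, uniformly in the pairs. ∎

### B.3 Proof of Lemma 6

Let $G=\sum_ix_if_i$. We first bound $\mathbb EG$ when $x$ has an arbitrary law $\nu$, at relative entropy $D$ from the uniform law.

Let $\theta_1,\dots,\theta_m$ be independent uniform variables on $[0,1]$, independent of $x$. Let $\mathcal G_i(u)$ be generated by all $\theta_j$ with $j\ne i$, and by those $x_j$ with $j\ne i$ and $\theta_j>u$. Put

$$
A_i(u)=\mathbb E[x_i\mid\mathcal G_i(u)],\qquad F_i(u)=\mathbb E[f_i\mid\mathcal G_i(u)],\qquad g(u)=\sum_i\mathbb EA_i(u)^2.
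$$

The function $g$ is nonincreasing. Apply the chain rule for relative entropy, revealing coordinates in order of decreasing $\theta_j$. Pinsker's inequality and an average over $\theta$ give $\int_0^1g\le2D$. With $u_k=2^{-k}$, monotonicity gives

$$
\sum_{k\ge0}u_k\,g(u_k)\le4D. \tag{4}
$$

Next, let $\tilde x$ be $x$ with every coordinate $j\ne i$ having $\theta_j\le u$ reset to $+1$. Since $f_i$ ignores $x_i$, the value $f_i(\tilde x)$ is $\mathcal G_i(u)$-measurable.

Suppose $f_i$ is $(t,\gamma)$-simple, and fix $x$. The reset coordinates meet the path of $x$ with probability at most $tu$. If they miss it, $f_i$ changes by at most the sum of their influences on the leaf, and this sum has mean at most $\gamma u$. Since $f_i\in[0,1]$,

$$
\mathbb E(f_i-F_i(u))^2\le\mathbb E|f_i(x)-f_i(\tilde x)|\le\tau u. \tag{5}
$$

Let $k_0=\lceil\log_2m\rceil$. Set $\xi_{i0}=F_i(1)$, and $\xi_{ik}=F_i(u_k)-F_i(u_{k-1})$ for $1\le k\le k_0$. Each $\xi_{ik}$ is $\mathcal G_i(u_k)$-measurable. We have $\mathbb E\xi_{ik}^2\le2\tau u_k$, trivially for $k=0$ and by (5) otherwise. Cauchy–Schwarz gives

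$$
\Big|\sum_i\mathbb E\,x_i\xi_{ik}\Big|=\Big|\sum_i\mathbb E\,A_i(u_k)\xi_{ik}\Big|\le\sqrt{2\tau m\,u_k\,g(u_k)}.
$$

By (5), the remainders $f_i-F_i(u_{k_0})$ contribute at most $m\sqrt{\tau/m}$ in total. Summing over $k$ and using (4),

$$
|\mathbb E_\nu G|\le\sqrt{\tau m}\,\Big(1+\sqrt{8(k_0+1)D}\Big).
$$

Now let $\nu$ be the uniform law conditioned on an upper or lower tail event of $G$. Then $D$ is minus the logarithm of that event's probability. It follows that, for uniform $x$ and $y\ge0$,

$$
\Pr\Big[|G|\ge\sqrt{\tau m}\,\big(1+\sqrt{8(k_0+1)y}\big)\Big]\le2e^{-y}.
$$

Integrating this tail proves the lemma. ∎

### B.4 Proof of Theorem 7

Let $S\sim\mu$, and use the pairs from B.2. Put $f_i^\pm(x)=\ell(S^{-i};Z_i^\pm)$. Then

$$
N\Gamma=\mathbb E\Big[\sum_ix_i(f_i^+-f_i^-)\,\Big|\,S\Big].
$$

By Jensen's inequality and the triangle inequality, it suffices to fix the pairs and one sign, and to bound the moments of $G=\sum_ix_if_i$. Each $f_i$ is the loss of a run in which both contents of slot $i$ are $\bot$. In particular, it ignores $x_i$.

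*Second moment.* Write $\partial_jf=x_j(f(x)-f(x^j))/2$. For $i\ne j$, averaging over $x_j$ and then over $x_i$ gives

$$
\mathbb E[x_ix_jf_if_j]=\mathbb E[\partial_jf_i\,\partial_if_j].
$$

Since $(\partial_jf_i)^2\le|f_i(x)-f_i(x^j)|$, the estimate in B.2 yields

$$
\mathbb EG^2\le N+\sum_{i,j}\mathbb E(\partial_jf_i)^2\lesssim\Lambda N.
$$

*Higher moments.* Take $U$ and $\rho$ as in B.2. Then $G=p^{-1}\mathbb E_UG_U$, where $G_U=\sum_{i\in U}x_if_i$. Apply Theorem 4 to the $N$ runs, so that $\tau\lesssim\log n$.

Condition on $\rho$ and on the leaf $\lambda$ of the common tree that contains $x$. Then $x$ is uniform on $\lambda$. The indices in $U\setminus U(\lambda)$ contribute at most $\Delta(\rho)$ to $|G_U|$, and Lemma 6 applies to the indices in $U(\lambda)$. The binomial variable $|U|$ satisfies $\||U|\|_q\lesssim pN+q$. Hence

$$
\|G\|_q\le\frac1p\|G_U\|_q\lesssim\frac1p\Big(2^Lq+\log n\,\sqrt{q(pN+q)}\Big).
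$$

For $q\le pN$, this is $\lesssim\log n\sqrt{\Lambda Nq}$. For $q>pN$, the same bound follows from $|G|\le N$. This proves (a).

Let $X=N\Gamma^2/(K\log^2n)$. The Donsker–Varadhan inequality $\mathbb E_PX\le\mathrm{KL}(P\|\mu)+\log\mathbb E_\mu e^X$ gives (b). Under the hypothesis of (c), $\mathbb E_Pe^X\le2e^D$, and Markov's inequality gives (c). ∎

### B.5 Proof of Corollary 8

(a) Take $\mu_i=\frac12Q+\frac12\delta_\bot$. By data processing, the law of $S$ has divergence at most $\mathrm{KL}(P_0\|Q^{\otimes N})$ from $\mu$. The difference to be bounded has absolute value at most $2|\Gamma|+V$, where

$$
V=\frac1N\sum_i|R_Q(S^{-i})-R_Q(S)|\le1.
$$

Under $\mu$, each $Z'_i$ equals $\bot$ with probability $1/2$. Hence $V\le\frac2N\mathbb E_{z\sim Q}\mathbb E[\Sigma_z\mid S]$. By B.2,

$$
\|V^2\|_q\le\|V\|_q\lesssim\Lambda q/N.
$$

Apply the Donsker–Varadhan inequality to $V^2$ and to $\Gamma^2$, as in B.4.

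(b) Take $\mu_i$ uniform on $\{z_i,\bot\}$. The divergence is at most $D$. Since $S^{-i}=S$ for $i\notin A$, the difference to be bounded equals $-4\Gamma$. Apply B.4.

(c) Split $\{1,\dots,N\}$ into residue classes modulo $2g$, of sizes $N_o$. Fix a nonempty class $o$. Condition on $Y_j$ for all $j$ outside the windows $\{j:|j-i|<g\}$ centered at its members $i$.

By the Markov property, the windows are then independent. Treat the demonstrations in each window as one slot, whose associated query is the demonstration at its center. By Theorem 7(a), the sum over the class of the centered leave-out losses has mean absolute value at most $\sqrt{KN_o}$. Summing over classes and dividing by $N$ gives at most $\sqrt{2gK/N}$.

This centering uses the law of $Z_i$ given $(Y_{i-g},Y_{i+g})$, and it remains to replace that law by $Q$. The triple $(Y_{i-g},Y_i,Y_{i+g})$ is within $2b(g)$ of the product of its marginals in total variation. The outer pair is within $b(g)$ of the product of its marginals. So the expected total variation distance between the conditional law and $Q$ is at most $3b(g)$. The loss lies in $[0,1]$, and the claim follows. ∎

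## Appendix C: Proofs of the Lower Bounds

### C.1 Proof of Theorem 9

Note that $B\ge\log8>2$. Let $m=\lfloor N/k\rfloor$, so that $mk\ge N/2$. Split the first $mk$ examples into $m$ groups of size $k$. Let $e_0,\dots,e_m$ be orthonormal.

An example in group $g$ is a single token with state $e_g$, whether it is a demonstration or the query. Leftover examples have state $0$ and loss $0$. The prompt starts with two fixed tokens with states $e_0$ and $-e_0$, and ends with the query. Let $\mu_j$ be uniform on $\{z_j,\bot\}$.

Every score is $B\langle h,h'\rangle$. In every layer, each fixed token attends only to itself, and each demonstration attends only to the first fixed token.

*The first layer counts.* The query gives weight $\pi=e^{-B}$ to each demonstration, weight $k$ to the first fixed token, and weight $0$ elsewhere. Suppose that $c$ members of its group are shown. Then

$$
\langle u,e_0\rangle=\frac{k}{k+c+\epsilon},\qquad0\le\epsilon\le Ne^{-B}\le\frac12.
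$$

For $c=0,\dots,k$, these ranges are at least $1/(8k)$ apart. So there is a 1-Lipschitz piecewise linear function $\omega$, bounded by $1/(16k)$, that equals $(-1)^c/(16k)$ on the $c$-th range. Take

$$
F(h,u)=\operatorname{clip}_{[-1,1]}\big(2\langle h,e_0\rangle+\omega(\langle u,e_0\rangle)\big)\,e_0.
$$

This is a ReLU network. It preserves the two fixed tokens and sends the query to $ye_0$, where $y=(-1)^c/(16k)$.

*The later layers amplify.* The query attends to the two fixed tokens with equal weights $\pi$, and $F(h,u)=u$. Each layer maps $y$ to $\tanh(By)$. Since $\tanh v\ge\frac12\min\{v,1\}$ for $v\ge0$, the final value satisfies

$$
|y|\ge\min\Big\{\frac{(B/2)^{L-1}}{16k},\frac12\Big\}\ge\frac1{16}.
$$

The loss $(1+y)/2$ therefore equals $\frac12+\theta(-1)^c$, for a constant $\theta\ge1/32$.

*Sensitivity.* Resampling any of the $k$ slots in the query's group changes the loss by $2\theta$ with probability $1/2$. This proves the first claim.

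*Generalization gap.* Let $x_j=1$ if $z_j$ is shown, and $x_j=-1$ otherwise. Put $\chi_g=-\prod_{j\in g}(-x_j)$. Substituting the loss into Definition 2 gives

$$
2N\Gamma=\frac12\sum_{i\le mk}x_i+\theta k\sum_{g=1}^m\chi_g.
$$

Under $\mu$, the two sums are orthogonal if $k\ge2$ and identical if $k=1$. In both cases $\mathbb E\Gamma^2\ge\theta^2k/(8N)$. This proves the second claim for $D\le1$.

For $D>1$, let $P$ have density $\prod_g(1+\varepsilon\chi_g)$ with respect to $\mu$, where $\varepsilon=\min\{1,\sqrt{D/m}\}$. Then

$$
\mathrm{KL}(P\|\mu)\le m\log(1+\varepsilon^2)\le D.
$$

Also $\mathbb E_P\chi_g=\varepsilon$ and $\mathbb E_Px_i\ge0$. Hence $\mathbb E_P\Gamma\ge\theta\varepsilon/4$. Since $\varepsilon^2\ge\min\{1,kD/N\}$, the claim follows. ∎

### C.2 Proof of Corollary 10

Take uniform independent bits. Resampling one bit changes the parity with probability $1/2$, so a margin $\delta$ forces $\mathbb E\Sigma_z\ge\delta N/2$. Theorem 5 then gives

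$$
B+\log n\ge C^{-2}(\delta N/2)^{1/(L-1)}.
$$

This proves the lower bound, since $\log n=O(\log N)$.

For the converse, use the construction in C.1 with $k=N$ and $B=\max\{2N^{1/(L-1)},\log2N\}$. Embed the query and the bit $1$ as $e_1$, and embed the bit $0$ as the zero vector. Then $c$ is the number of ones, and the outputs on even and odd strings differ by $2\theta\ge1/16$. ∎
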